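# TIME REVERSAL AND REGULARITY OF THE FREE BOUNDARY IN THE OPTIMAL CONTROL OF THE PARABOLIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally optimal controls of the obstacle problem for the heat operator in $d\ge 1$ space dimensions. The obstacle $\psi$ is smooth and independent of time, the control is distributed and unconstrained, and the running cost is quadratic. For subharmonic $\psi$, this problem is known to reduce to a state-constrained one. We treat the opposite, nonconvex regime. We show that local optimality is preserved under time reversal on small cylinders, which produces a second adjoint state that evolves forward in time. From the two adjoint states we obtain an interior regularity theory for the optimal free boundary in the region where $\Delta\psi<0$. There, the contact set has locally finite perimeter. Outside a set of parabolic Hausdorff dimension at most $d$, the free boundary is either locally a $C^\infty$-hypersurface or has a unique quadratic blow-up. At take-off points in this region, the optimal control is discontinuous, and for $d\le2$ a single such point excludes quadratic growth of the objective in $L^2$. An example with smooth data shows that this happens at a unique global solution.

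**Mathematics Subject Classification.** 35K85, 35R35, 49K20, 49N60.

*Keywords and phrases:* Optimal control, parabolic obstacle problem, state constraints, necessary optimality condition, free boundary, quadratic growth.

## 1. INTRODUCTION

This paper is concerned with the structure of the solutions of optimal control problems of the form

$$
\left.\begin{aligned}
\text{Minimize }\ & \frac\kappa2\|y-y_D\|_{L^2(\Omega_T)}^2+\frac12\|u\|_{L^2(\Omega_T)}^2+\phi(y(T))\\
\text{w.r.t. }\ & u\in L^2(\Omega_T),\quad y\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\\
\text{s.t. }\ & y\ge\psi,\quad \partial_ty-\Delta y-u\ge0,\quad(\partial_ty-\Delta y-u)(y-\psi)=0\quad\text{a.e. in }\Omega_T,\\
\text{and }\ & y(0)=y_0 .
\end{aligned}\right\}\tag{Q}
$$

Here, $\Omega\subset\mathbb R^d$ is a bounded domain, $\Omega_T:=(0,T)\times\Omega$, $\kappa\ge0$, and $\psi=\psi(x)$ and $y_D$ are smooth (see Assumption 2.1). The Tikhonov parameter has been scaled to one. We write $\lambda:=-\Delta\psi$.

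For every local solution $\bar u$ of (Q) with state $\bar y$, we prove the following interior results.

- The *reversed control* $\hat u:=\bar u-2\partial_t\bar y$ satisfies a forward-in-time counterpart of the adjoint equation. The multipliers of the two adjoint equations differ by $2\max(\lambda,0)\,\partial_t\mathbf 1_{\{\bar y=\psi\}}$, and $\partial_t\bar y$ and $\nabla^2\bar y$ are locally bounded (Theorem 3.2).
- Where $\lambda>0$, the contact set has locally finite perimeter, and the free boundary has locally finite $(d+1)$-dimensional parabolic measure. Outside a set of parabolic dimension at most $d$, each of its points is either regular or a touching point. Near a regular point, the free boundary is $C^\infty$, and the state and the control are $C^\infty$ up to it. At a touching point, the contact set has density zero and the blow-up is a unique quadratic form (Theorem 4.7).
- Where $\lambda>0$, the control jumps at every take-off point, that is, at every free boundary point at which the contact set has positive upper density in the past and density zero in the future. If the density in the past is one, the jump equals $2\lambda$, whatever $\kappa$, $y_D$ and $\phi$ are. For $d\le2$, a take-off point excludes quadratic growth in $L^2(\Omega_T)$ (Theorem 5.1, Corollary 5.2 and Example 5.3).

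Let us describe the background. Optimality conditions for the control of obstacle problems go back to Mignot [23] and Barbu [3]; for the parabolic case, see also [9, 15, 17]. Formally, the adjoint state solves a Dirichlet problem in the non-contact set. The rigorous systems replace this statement by conditions on measures or cones, because no regularity of that set is available. The regularity theory of the parabolic obstacle problem [8, 21] does not close this gap. It requires a right-hand side with a sign and some continuity at the free boundary, and here the right-hand side is the unknown control. Theorem 5.1 shows that this continuity really fails.

Our starting point is the work of Christof and Vexler [10]. They prove that, under the condition $\lambda\le0$, local solutions of the problem with the state constraint $y\ge\psi$ also solve (Q), and they use this to improve the regularity of the adjoint state. Their argument, which has an elliptic precursor in [11], replaces a control by the cheapest one with the same state. Without the sign condition, this replacement turns (Q) into the state-constrained problem with the additional term
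$$-\frac12\int_{\{y=\psi\}}\max(\lambda,0)^2 .$$
The resulting functional is a space-time relative of the fourth-order Alt–Caffarelli functionals in [13, 16, 19], which are stationary and have no sign constraint. Free boundaries of a different type, arising in bilinear control, are studied in [14].

What we use about this functional is that it does not change, up to boundary terms, when $\partial_t$ is replaced by $-\partial_t$. The identity behind this is classical for action functionals of gradient flows, see [25] and [1]. Its role here is as follows. The usual adjoint state solves a backward equation, so it vanishes continuously at a point only when the contact set is thick in the *future* of that point. The second adjoint state does the same for the *past*. Their difference is the time derivative of the state. Together they allow us to treat $\partial_t\bar y$ as a small perturbation and to apply the elliptic theory of Caffarelli [6] on time slices. To the best of our knowledge, the second adjoint state is new, and no regularity result for the free boundary at solutions of (Q) has been published.

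The result on quadratic growth bears on numerical analysis. In the elliptic case, this property follows from second-order sufficient conditions [11] and is the basis of finite element error estimates [22]. Corollary 5.2 shows that, for $d\le2$, it is not available in the parabolic case once the optimal state has a take-off point.

The paper is organized as follows. Section 2 contains the assumptions and the elimination of the control. Section 3 derives the two adjoint systems, Section 4 treats the free boundary, and Section 5 deals with jumps and quadratic growth. The appendix states the known results on which the proofs rely.

### 1.1. Remarks on the notation

We write $z=(t,x)$, $x=(x',x_d)$, $H:=\partial_t-\Delta$, $H^*:=-\partial_t-\Delta$ and $a^\pm:=\max(\pm a,0)$. The symbols $\nabla$ and $\nabla^2$ refer to $x$. The parabolic norm is $|z|_p:=\max(|x|,|t|^{1/2})$. Its open balls are the cylinders $Z_r(z_0)$, with future and past halves $Z_r^\pm(z_0)$; the center is omitted if it is the origin.

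By $\mathcal P^s$ we denote the Hausdorff measure of $|\cdot|_p$. Thus a moving hypersurface has parabolic dimension $d+1$, and a time slice has parabolic dimension $d$. The space $W(Z)$ consists of all $v$ with $v,\nabla v,\nabla^2v,\partial_tv\in L^2(Z)$. For noninteger $\ell>0$, $C_p^\ell$ is the parabolic Hölder space $C^{\ell/2,\ell}$. For unit vectors $e$, we put $h_e(x):=\frac12((x\cdot e)^+)^2$.

## 2. PROBLEM STATEMENT AND PRELIMINARY RESULTS

**Assumption 2.1** (Standing assumptions).

- $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$, and $T>0$.
- $\psi\in H^2(\Omega)\cap C^\infty(\Omega)$ has a nonpositive trace, and $y_0\in H_0^1(\Omega)$ satisfies $y_0\ge\psi$.
- $\kappa\ge0$, $y_D\in C^\infty(\operatorname{cl}(\Omega_T))$, and $\phi:L^2(\Omega)\to[0,\infty)$ is continuous.

Each control $u$ has a unique state $y$, see [3, Thm. 4.3, Cor. 4.4] and [9, Thm. 2.3]. We denote the corresponding value of the objective by $J(u)$. A *local solution* is a local minimizer of $J$ in $L^2(\Omega_T)$.

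It is convenient to work with $v=y-\psi$ and $w_D:=y_D-\psi$. The state relation then reads
$$v\ge0,\qquad Hv+\lambda-u\ge0,\qquad(Hv+\lambda-u)\,v=0.\tag{2.1}$$
For $0\le v\in W(Z)$, we define
$$U(v):=Hv+\lambda-\lambda^+\mathbf 1_{\{v=0\}},\qquad\hat U(v):=H^*v+\lambda-\lambda^+\mathbf 1_{\{v=0\}}.$$

**Lemma 2.2** (Cheapest control, cf. [10, Prop. 3.2] and [11, Sect. 5]). *Let $0\le v\in W(Z)$. The controls $u$ that satisfy (2.1) form a convex set. This set contains $U(v)$, and each of its elements satisfies $|u|\ge|U(v)|$ a.e. Moreover,*
$$U(v)^2=(Hv+\lambda)^2-(\lambda^+)^2\mathbf 1_{\{v=0\}},\qquad U(v)^2-\hat U(v)^2=4\,\partial_tv\,(\lambda-\Delta v).\tag{2.2}$$

*Proof.* We have $\partial_tv=0$ and $\nabla^2v=0$ a.e. in $\{v=0\}$, see [10, Lem. A.1]. Hence (2.1) means that $u=Hv+\lambda$ in $\{v>0\}$ and $u\le\lambda$ in $\{v=0\}$. In the latter set, $U(v)=\hat U(v)=\min(\lambda,0)$. All claims follow from this. $\square$

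In the remainder of the paper, $\bar u$ is a local solution of (Q) with state $\bar y$, and
$$w:=\bar y-\psi,\qquad\mathcal A:=\{w=0\},\qquad\mathcal I:=\{w>0\},\qquad f:=\kappa(y_D-\bar y).$$
On the convex set of controls with state $\bar y$, the function $J$ is strictly convex and minimal at $U(w)$. Therefore $\bar u=U(w)$ and $\hat u=\hat U(w)$. Equivalently,
$$\partial_tw=\tfrac12(\bar u-\hat u),\qquad\Delta w=\lambda-\lambda^+\mathbf 1_{\mathcal A}-\tfrac12(\bar u+\hat u).\tag{2.3}$$

## 3. TIME REVERSAL AND FIRST-ORDER OPTIMALITY CONDITIONS

For a cylinder $Z\Subset\Omega_T$, we set
$$E_Z(v):=\int_Z\kappa(v-w_D)^2+U(v)^2,\qquad\hat E_Z(v):=\int_Z\kappa(v-w_D)^2+\hat U(v)^2 .$$
A *competitor* is a function $0\le v\in W(Z)$ such that $v-w$ has compact support in $Z$.

**Proposition 3.1** (Two-sided minimality). *Every point of $\Omega_T$ is the center of a cylinder $Z$ in which $w$ minimizes both $E_Z$ and $\hat E_Z$ among all competitors.*

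*Proof.* Suppose that a competitor satisfies $E_Z(v)<E_Z(w)$, and extend it by $w$. Then $U(v)$ is a control with state $v+\psi$ and $J(U(v))<J(\bar u)$. It agrees with $\bar u$ outside $Z$, so
$$\|U(v)-\bar u\|_{L^2(\Omega_T)}\le2E_Z(w)^{1/2}.$$
For small $Z$, this contradicts local optimality.

By (2.2), $E_Z(v)-\hat E_Z(v)=4\int_Z\partial_tv\,(\lambda-\Delta v)$. For $\varphi\in C_c^\infty(Z)$, integration by parts gives
$$\int\lambda\,\partial_t\varphi=\int\partial_t\varphi\,\Delta\varphi=\int(\partial_t\varphi\,\Delta w+\partial_tw\,\Delta\varphi)=0 .$$
By density, $E_Z-\hat E_Z$ takes the same value at all competitors. $\square$

**Theorem 3.2** (Two adjoint states). *Every local solution of (Q) has the following properties.*

(i) *In the sense of distributions in $\Omega_T$,*
$$H^*(\bar u^\pm)\le|f|\qquad\text{and}\qquad H(\hat u^\pm)\le|f|.\tag{3.1}$$

(ii) *We have $\bar u,\hat u,\partial_t\bar y,\nabla^2\bar y\in L^\infty_{\rm loc}(\Omega_T)$ and $\nabla\bar u,\nabla\hat u\in L^2_{\rm loc}(\Omega_T)$.*

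(iii) *The set $\mathcal I$ is open, and $\bar y,\bar u,\hat u\in C^\infty(\mathcal I)$. The distributions $\mu:=H^*\bar u-f$ and $\hat\mu:=H\hat u-f$ are Radon measures that vanish in $\mathcal I$, and*
$$\mu-\hat\mu=2\lambda^+\partial_t\mathbf 1_{\mathcal A}.\tag{3.2}$$

*Proof.* *Step 1: Proof of (i).* We adapt the penalization of [3] so that it uses nothing but the minimality of $w$ for $E_Z$. Reflection in time and the minimality for $\hat E_Z$ then give the claim for $\hat u$. This localization is necessary, since the reversed problem on $\Omega_T$ has a terminal constraint.

Let $Z$ be as in Proposition 3.1, and let $Z'\Subset Z$ be open. Choose $\beta\in C^1(\mathbb R)$ with $0\le\beta'\le1$, $\beta=0$ on $[0,\infty)$ and $\beta<0$ on $(-\infty,0)$. Norms in this step are taken in $L^2(Z)$ unless indicated otherwise. For $a\in L^2(Z)$, let $v_\varepsilon(a)\in W(Z)$ solve
$$Hv+\lambda+\varepsilon^{-1}\beta(v)=a\ \text{ in }Z,\qquad v=w\ \text{ on the parabolic boundary of }Z .$$
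Since $w\ge0$, we may test with $\beta(v)$ and obtain $\|\varepsilon^{-1}\beta(v)\|\le\|a-\lambda\|$. Consequently, if $\varepsilon\to0$ and $a_\varepsilon\rightharpoonup a$, then $v_\varepsilon(a_\varepsilon)$ converges weakly in $W(Z)$ and strongly in $L^2(Z)$. The limit is the unique solution of (2.1) with control $a$ and the same boundary values. In particular, $\delta_\varepsilon:=\|v_\varepsilon(\bar u)-w\|\to0$.

By the direct method, there is a minimizer $a_\varepsilon$ of
$$J_\varepsilon(a):=\kappa\|v_\varepsilon(a)-w_D\|^2+\|a\|^2+\|a-\bar u\|^2+\frac1{\delta_\varepsilon+\varepsilon}\|v_\varepsilon(a)-w\|^2_{L^2(Z\setminus Z')}.$$
We have $J_\varepsilon(a_\varepsilon)\le J_\varepsilon(\bar u)\to E_Z(w)$. Along a subsequence, $a_\varepsilon\rightharpoonup a$ and $v_\varepsilon:=v_\varepsilon(a_\varepsilon)\to v$. The last term of $J_\varepsilon$ forces $v=w$ outside $Z'$, so $v$ is a competitor. By Lemma 2.2, $|a|\ge|U(v)|$. Hence
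$$E_Z(v)+\limsup_{\varepsilon\to0}\|a_\varepsilon-\bar u\|^2\le E_Z(w)\le E_Z(v).$$
It follows that $a_\varepsilon\to\bar u$ strongly and that $v=w$.

Now replace $v_\varepsilon$ by $v_\varepsilon+s\varphi$ with $\varphi\in C_c^\infty(Z')$, define the control by the penalized equation, and differentiate $J_\varepsilon$ at $s=0$. For $\pi_\varepsilon:=2a_\varepsilon-\bar u$, this gives
$$H^*\pi_\varepsilon+\varepsilon^{-1}\beta'(v_\varepsilon)\pi_\varepsilon=\kappa(w_D-v_\varepsilon)\quad\text{in }Z'.$$
Thus $\pi_\varepsilon\in W_{\rm loc}(Z')$. Since $\beta'\ge0$, Kato's inequality yields $H^*(\pi_\varepsilon^\pm)\le\kappa|w_D-v_\varepsilon|$. We pass to the limit, using $\pi_\varepsilon\to\bar u$ in $L^2$.

*Step 2: Bounds for the controls.* Suppose that $f\in L^s_{\rm loc}$ with $s\ge2$. Locally, the difference of $|\bar u|$ and a backward heat potential of $2|f|$ is a subsolution for $H^*$, and is therefore bounded above. Hence $\bar u\in L^{s_1}_{\rm loc}$, where $1/s_1=1/s-1/(d+2)$ if $s\le(d+2)/2$ and $s_1=\infty$ otherwise. Since $Hw-\bar u$ is locally bounded, $w$ and $f$ belong to $L^{s_1}_{\rm loc}$ as well.

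After finitely many steps, $f\in L^\infty_{\rm loc}$. Now (3.1) and Lemma A.1(i) give the assertions on $\bar u$ and $\hat u$ in (ii). By (2.3), $\partial_tw$ and $\Delta w$ are locally bounded. In particular, $w$ and $\nabla w$ are continuous.

*Step 3: Proof of (iii).* Variations $w+s\varphi$ with small support in the open set $\mathcal I$ give $H^*\bar u=f=H\hat u$ in $\mathcal I$. Together with $Hw=\bar u-\lambda$, this implies smoothness in $\mathcal I$. The distribution
$$H^*\bar u=(|f|-H^*\bar u^-)-(|f|-H^*\bar u^+)$$
is a difference of nonnegative distributions and hence a Radon measure. The same applies to $H\hat u$. Finally, $H$ and $H^*$ commute, so
$$H^*U(w)-H\hat U(w)=(H^*-H)(\lambda-\lambda^+\mathbf 1_{\mathcal A})=2\lambda^+\partial_t\mathbf 1_{\mathcal A}.$$

*Step 4: The Hessian.* Let $z_1\in\mathcal A$. The function $w(t_1,\cdot)$ is nonnegative, vanishes at $x_1$ and has a locally bounded Laplacian. Harnack's inequality and the bound on $\partial_tw$ give, locally uniformly in $z_1$,
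$$w\le Cr^2\quad\text{in }Z_r(z_1).\tag{3.3}$$
Given $z\in\mathcal I$, let $r$ be the minimum of its parabolic distance to $\mathcal A$ and a small fixed radius. In $Z_r(z)$, we have $w\le Cr^2$, $|\bar u|\le C$ and $H^*\bar u=f$. After rescaling to $Z_1$, the control is therefore bounded in $C_p^{1/2}(Z_{1/2})$. The Schauder estimate for $Hw=\bar u-\lambda$ now gives $|\nabla^2w(z)|\le C$. In $\mathcal A$, the Hessian vanishes a.e. $\square$

The inequalities (3.1) play the role that the subharmonicity of $\Delta w$ has in the biharmonic obstacle problem [7].

**Remark 3.3.** The inequality for $\hat u$ does not follow from the one for $\bar u$. Consider, locally, $\lambda=1$, $\kappa=0$ and $w=bt^+$ with $b>0$. Then $U(w)=(1+b)\mathbf 1_{\{t>0\}}$ satisfies the first inequality in (3.1) for every $b$. However, $\hat U(w)=(1-b)\mathbf 1_{\{t>0\}}$ satisfies the second one only for $b=1$. In that case, $\hat E_Z(w)=0$, so $w$ is minimal, and the control jumps from $0$ to $2$.

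## 4. REGULARITY OF THE FREE BOUNDARY

From now on, we work in the open set $G:=(0,T)\times\{\lambda>0\}$ and study $\Gamma:=\partial\mathcal I\cap G$. Constants may depend on the solution and on a compact set $K\subset G$, and radii are small depending on $K$.

We write $u:=\bar u$ and use the representatives of $u$ and $\hat u$ that are smooth in $\mathcal I$ and zero in $\mathcal A\cap G$. For *every* $t$, the function $w(t,\cdot)$ is locally $C^{1,1}$ and satisfies, a.e. in $\{\lambda>0\}$,
$$\Delta w=g\,\mathbf 1_{\{w>0\}},\qquad g:=\lambda-\tfrac12(u+\hat u).\tag{4.1}$$
The rescalings at a point $z_0$ are
$$w_r(t,x):=r^{-2}w(t_0+r^2t,x_0+rx),\qquad u_r(t,x):=u(t_0+r^2t,x_0+rx),$$
and $\hat u_r$ and $\mathcal A_r:=\{w_r=0\}$ are defined accordingly. A *blow-up* is a locally uniform limit of $w_r$ along a sequence $r\to0$. Blow-ups exist at all $z_0\in\Gamma$, and they have bounded time derivatives and Hessians.

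**Definition 4.1.** For $z_0\in\Gamma$, let
$$\theta^\pm(z_0):=\limsup_{r\to0}\frac{|\mathcal A\cap Z_r^\pm(z_0)|}{|Z_r^\pm|}.$$
We call $z_0$

- *regular* if, near $z_0$ and after a rotation in $x$, we have $\mathcal I=\{x_d>\gamma(t,x')\}$ with $\gamma\in C^\infty$, and $w,u,\hat u$ are $C^\infty$ in $\mathcal I$ up to $\Gamma$;
- a *touching point* if $w_r\to\frac12x\cdot Mx$ locally uniformly as $r\to0$, with a symmetric matrix $0\ne M\ge0$;
- a *take-off point* if $\theta^-(z_0)>0=\theta^+(z_0)$.

No sign of $g$ is known at this stage. Nondegeneracy therefore has to come from minimality.

**Lemma 4.2** (Nondegeneracy). *There is $c>0$ such that $\sup_{Z_r(z_1)}w\ge cr^2$ for all $z_1\in K\cap\operatorname{cl}(\mathcal I)$ and all small $r$.*

*Proof.* Suppose that $w\le\varepsilon r^2$ in $Z_r(z_1)$, with $\varepsilon$ small. Interpolation with the Hessian bound gives $|\nabla w|\le C\sqrt\varepsilon\,r$ in $Z_{3r/4}(z_1)$. Let $\eta$ be a standard cut-off function for this cylinder that equals one in $Z_{r/2}(z_1)$, and put $v:=(1-\eta)w$.

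In $G$, we have $U(v)^2=(Hv)^2+2\lambda Hv+\lambda^2\mathbf 1_{\{v>0\}}$. Further, $|Hv|\le|Hw|+C\sqrt\varepsilon$ and $\int\lambda H(v-w)=-\int(v-w)\Delta\lambda$. Proposition 3.1 thus implies
$$|\mathcal I\cap Z_{r/2}(z_1)|\le C\sqrt\varepsilon\,|Z_r| .$$
The functions $u$ and $\hat u$ are bounded and vanish outside $\mathcal I$. By (3.1) and Lemma A.1(i), $|u|+|\hat u|\le C(\sqrt\varepsilon+r^2)$ in $Z_{r/4}(z_1)$. For small $\varepsilon$ and $r$, we conclude that $g\ge c_1>0$ there.

Pick $z_2\in\mathcal I\cap Z_{r/8}(z_1)$. The function $w(t_2,x)-\frac{c_1}{2d}|x-x_2|^2$ is subharmonic in $B_{r/8}(x_2)\cap\{w(t_2,\cdot)>0\}$ and positive at $x_2$. Hence it is positive somewhere on $\partial B_{r/8}(x_2)$. This gives $\varepsilon\ge c_1/(128d)$. $\square$

Let $\sigma:=|\mu|+|\hat\mu|$. Under the rescaling, the mass $\sigma(Z_r(z_0))$ becomes $r^{-d}\sigma(Z_r(z_0))$.

**Lemma 4.3** (Size of the free boundary). *The parabolic $r$-neighborhood of $\Gamma\cap K$ has volume at most $Cr$. Moreover, $\mathcal P^{d+1}(\Gamma\cap K)<\infty$, and $\mathcal A$ has locally finite perimeter in $G$.*

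*Proof.* We first claim that, for $z_1\in\Gamma\cap K$ and small $r$,
$$r^{-d-2}\int_{Z_r(z_1)}|\nabla^2w|^2+r^{-d}\sigma(Z_r(z_1))\ge c.\tag{4.2}$$
Otherwise, a sequence of rescalings has limits $w_0,u_0,\hat u_0$ (weak-$\star$ for the last two) with $\nabla^2w_0=0$ and $H^*u_0=H\hat u_0=0$ in $Z_1$. Then $\partial_tw_0=\frac12(u_0-\hat u_0)$ is smooth, so $w_0=a(t)+b(t)\cdot x$ is smooth. Since $w_0\ge0=w_0(0)$, it follows that $w_0=O(|z|_p^3)$. This contradicts Lemma 4.2.

Next we argue as in [5]. In $\mathcal I$, we have $\Delta\partial_iw=\partial_ig$, and $\nabla g\in L^2_{\rm loc}(G)$. Test this equation with
$$\eta\operatorname{sgn}(\partial_iw)\min\big((|\partial_iw|-\delta)^+,\varepsilon\big),\qquad0\le\eta\in C_c^\infty(G),$$
which has compact support in $\mathcal I$. Letting $\delta\to0$ and summing over $i$ gives
$$\int_{\{|\nabla w|<\varepsilon\}}\eta\,|\nabla^2w|^2\le C\varepsilon .$$
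By (3.3) and the Hessian bound, $|\nabla w|\le Cr$ in $Z_r(z_1)$. Summing (4.2) shows that a disjoint family of cylinders $Z_r(z_1)$ with centers in $\Gamma\cap K$ has at most $Cr^{-d-1}$ members. This proves the first two claims.

The volume bound implies that spatial difference quotients of $\mathbf 1_{\mathcal A}$ are bounded in $L^1_{\rm loc}(G)$. The time derivative of $\mathbf 1_{\mathcal A}$ is a Radon measure by (3.2). $\square$

**Lemma 4.4** (One-sided limits). *For every $z_0\in\Gamma$, there are numbers $u(z_0+)$ and $\hat u(z_0-)$ such that, for all $R>0$ and as $r\to0$,*
$$u_r\to u(z_0+)\ \text{ in }L^1(Z_R^+),\qquad\hat u_r\to\hat u(z_0-)\ \text{ in }L^1(Z_R^-).$$
*Moreover, $\limsup_{z\to z_0}|u|=|u(z_0+)|$ and $\limsup_{z\to z_0}|\hat u|=|\hat u(z_0-)|$. In particular, $u$ is continuous at $z_0$ if $\theta^+(z_0)>0$, and $\hat u$ is continuous at $z_0$ if $\theta^-(z_0)>0$.*

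*Proof.* Let $m_r:=\sup_{Z_r(z_0)}\hat u^+$, and let $m$ be the limit of $m_r$ as $r\to0$. By (3.1), the function
$$b_r:=m_{Rr}-\hat u_r^++Cr^2(t+R^2)$$
is a nonnegative supersolution of the heat equation in $Z_R$. For each $\delta\in(0,R)$, its infimum over $Z_\delta$ is at most $m_{Rr}-m_{\delta r}+2CR^2r^2$, which tends to zero. Lemma A.1(ii) and boundedness give $\hat u_r^+\to m$ in $L^1(Z_R^-)$.

The same holds for $\hat u^-$. Since $\hat u^+\hat u^-=0$, at most one of the two limits is nonzero. If $\theta^-(z_0)>0$, both are zero, because $\hat u=0$ in $\mathcal A\cap G$. The claims for $u$ follow by reflection in time. $\square$

For $z_1\in\Gamma$, we measure flatness and the size of the controls by
$$\Phi(z_1,r):=\min_{|e|=1}\Big\|\frac{w(t_1,x_1+r\,\cdot)}{\lambda(x_1)r^2}-h_e\Big\|_{L^\infty(B_1)},\qquad\omega(z_1,r):=r+\sup_{Z_r(z_1)}|u|+\sup_{Z_r(z_1)}|\hat u| .$$
The next proof compares $w$ with a solution for a constant right-hand side, as in [4]. The exponent $\alpha_0$ is that of Lemma A.2.

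**Lemma 4.5** (One step). *There are $\varepsilon_1,\vartheta\in(0,1)$ with the following property. If $z_1\in\Gamma\cap K$, $\Phi(z_1,r)\le\varepsilon_1$ and $\omega:=\omega(z_1,r)\le\varepsilon_1$, then*
$$\Phi(z_1,\rho r)\le C\big(\rho^{\alpha_0}+\omega^{1/2}/\rho\big)\quad\text{for }\omega^{1/2}\le\rho\le1,\qquad\omega(z_1,r/4)\le\vartheta\,\omega.\tag{4.3}$$

*Proof.* Rescale at $z_1$, put $v:=w_r(0,\cdot)/\lambda(x_1)$, and let $e$ be optimal in $\Phi(z_1,r)$. By (2.3) and (4.1),
$$|w_r/\lambda(x_1)-v|\le C\omega\ \text{ in }Z_1,\qquad|\Delta v-\mathbf 1_{\{v>0\}}|\le C\omega\,\mathbf 1_{\{v>0\}}\ \text{ in }B_1.\tag{4.4}$$
Let $\tilde v\ge0$ solve $\Delta\tilde v=\mathbf 1_{\{\tilde v>0\}}$ in $B_1$ with $\tilde v=v$ on $\partial B_1$. The maximum principle in $\{v>\tilde v\}$ and in $\{v<\tilde v\}$ gives $|v-\tilde v|\le C\omega$. Hence $|\tilde v-h_e|\le C\varepsilon_1$, and Lemma A.2(ii) applies to $\tilde v$.

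For a large constant $C_1$, the function $\tilde v$ is positive at $C_1\sqrt{\varepsilon_1}\,e$. It vanishes at $-C_1\sqrt{\varepsilon_1}\,e$ by the maximum principle argument in Lemma 4.2. A point $\xi\in\partial\{\tilde v>0\}$ closest to the origin therefore satisfies $s:=|\xi|\le C_1\sqrt{\varepsilon_1}$. If $e_1$ is the inner normal at $\xi$, then $\xi=\pm se_1$ and
$$|v(x)-h_{e_1}(x-\xi)|\le C\omega+C_0|x-\xi|^{2+\alpha_0}\quad\text{in }B_1.\tag{4.5}$$

We claim that $s^2\le C\omega+Cs^{2+\alpha_0}$. If $\xi=-se_1$, this is (4.5) at $x=0$. If $\xi=se_1$, then $h_{e_1}(\cdot-\xi)$ vanishes in $B_s$, and the claim follows from (4.4), (4.5) and Lemma 4.2 in $Z_{sr}(z_1)$. For small $\varepsilon_1$, we get $s\le C\omega^{1/2}$. Now (4.5) yields
$$|v-h_{e_1}|\le C(\omega+\rho^{2+\alpha_0}+\omega^{1/2}\rho)\quad\text{in }B_\rho ,$$
which is the first estimate in (4.3).

For the second, note that $w_r\le C\varepsilon_1$ in $Z_1\cap\{x\cdot e<0\}$. By Lemma 4.2, $w_r$ vanishes on $[-\frac12,\frac12]\times\operatorname{cl}(B_{1/8}(-e/2))$, and so do $u_r$ and $\hat u_r$. Let $m:=\sup_{Z_1}|\hat u_r|$. Apply Lemma A.1(ii) to $m-|\hat u_r|+Cr^2(t+1)$, using the part of this set where $t\le-\frac14$. The result is
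$$\sup_{Z_{1/4}}|\hat u_r|\le(1-c)\,m+Cr^2 .$$
The part where $t\ge\frac14$ gives the same estimate for $u_r$. Since $r\le\varepsilon_1$, the claim follows with $\vartheta=\max(1-c,\frac12)$. $\square$

**Proposition 4.6** (Criterion for regularity). *Suppose that $u$ and $\hat u$ are continuous at $z_0\in\Gamma$ and that $\max(\theta^+(z_0),\theta^-(z_0))>0$. Then $z_0$ is regular. Near $z_0$,*
$$2\lambda\,\partial_t\gamma=(1+|\nabla'\gamma|^2)\,\partial_d(\hat u-u)\quad\text{on }\Gamma,\tag{4.6}$$
*where the derivatives on the right are taken from $\mathcal I$.*

*Proof.* *Step 1: Flatness at one scale.* By assumption, $\omega(z_0,r)\to0$. Take a blow-up $w_0$ along a sequence with $|\mathcal A_r\cap Z_1|\ge c>0$. By (2.3) and (4.1), $w_0$ is independent of $t$ and solves $\Delta w_0=\lambda(x_0)\mathbf 1_{\{w_0>0\}}$ in $\mathbb R^d$. Its zero set has positive measure, and $0\in\partial\{w_0>0\}$ by Lemma 4.2. Lemma A.2(i) implies that $\liminf_{r\to0}\Phi(z_0,r)=0$.

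*Step 2: Iteration.* With $C$ from (4.3), fix $\rho\le\frac14$ such that $C\rho^{\alpha_0}\le\varepsilon_1/2$. Then fix $\varepsilon_2\le\min(\varepsilon_1,\rho^2)$ such that $C\varepsilon_2^{1/2}/\rho\le\varepsilon_1/2$. Choose $r_1$ with $\Phi(z_0,r_1)<\varepsilon_1$ and $\omega(z_0,2r_1)\le\varepsilon_2$.

For all $z_1\in\Gamma$ near $z_0$, we have $\Phi(z_1,r_1)\le\varepsilon_1$ and $\omega(z_1,r_1)\le\varepsilon_2$. By induction,
$$\Phi(z_1,\rho^nr_1)\le\varepsilon_1,\qquad\omega(z_1,\rho^nr_1)\le\vartheta^n\varepsilon_2\qquad\text{for all }n.$$
Thus $\omega(z_1,r)\le Cr^a$ for some $a\in(0,1]$. Apply the first estimate in (4.3) once more, at the radii $r=\rho^nr_1$ and with ratios comparable to $r^{a/4}$. This gives an $\alpha\in(0,\frac12)$ with
$$\Phi(z_1,r)+\omega(z_1,r)\le Cr^{2\alpha}\quad\text{for all small }r .$$
The optimal directions at the scales $r$ and $r/2$ differ by at most $Cr^{2\alpha}$. They therefore converge to a unit vector $e(z_1)$. In view of the first estimate in (4.4),
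$$\big|w(z)-\lambda(x_1)h_{e(z_1)}(x-x_1)\big|\le C|z-z_1|_p^{2+2\alpha}\tag{4.7}$$
for all $z$ and all $z_1\in\Gamma$ in a neighborhood of $z_0$.

*Step 3: The free boundary is a graph.* Let $z_1,z_2\in\Gamma$ be close to $z_0$, and put $\delta:=|z_1-z_2|_p$. Compare the two expansions (4.7) at the time $t_1$ on the ball $B_\delta(x_1+2\delta e(z_1))$. Both profiles are positive there, so their square roots are affine. This gives
$$|e(z_1)-e(z_2)|\le C\delta^\alpha,\qquad|(x_2-x_1)\cdot e(z_1)|\le C\delta^{1+\alpha}.\tag{4.8}$$
Rotate so that $e(z_0)$ is the last coordinate vector, and consider a small parabolic box centered at $z_0$. By (4.7) and Lemma 4.2, $w$ is positive near its upper face in the $x_d$-direction and zero near its lower face. Each segment in the $x_d$-direction therefore meets $\Gamma$, and by (4.8) it does so only once. Hence $\mathcal I=\{x_d>\gamma(t,x')\}$ in the box, and (4.8) shows that $\gamma\in C_p^{1+\alpha}$.

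Interpolating (4.7) with the Hessian bound, we see that the gradient of the left-hand difference is $O(|z-z_1|_p^{1+\alpha})$. Taking $z_1=(t,x',\gamma(t,x'))$ and shrinking the box, we get
$$\partial_dw\ge c\,(x_d-\gamma)\quad\text{in }\mathcal I.\tag{4.9}$$
By Step 2, $u$ and $\hat u$ vanish continuously on $\Gamma$. By Lemma A.3(i), they are of class $C_p^{1+\alpha}$ in $\mathcal I$ up to $\Gamma$.

*Step 4: Proof of (4.6).* Let $\gamma_\varepsilon$ be a mollification of $\gamma$ at the parabolic scale $\varepsilon$. Then $|\gamma_\varepsilon-\gamma|\le C\varepsilon^{1+\alpha}$, $|\partial_t\gamma_\varepsilon|\le C\varepsilon^{\alpha-1}$, and $\nabla'\gamma_\varepsilon\to\nabla'\gamma$ uniformly. Put $\eta_\varepsilon:=\chi((x_d-\gamma_\varepsilon)/\varepsilon)$, where $\chi$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$.

Test $H^*u=f$ in $\mathcal I$ with $\varphi\eta_\varepsilon$, where $\varphi$ is smooth and supported in the box. Since $|u|\le C\varepsilon$ in the transition layer, the term containing $\partial_t\eta_\varepsilon$ is $O(\varepsilon^\alpha)$. On $\Gamma$, we have $\nabla u=\partial_du\,(-\nabla'\gamma,1)$. In the limit, we obtain
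$$\langle H^*u,\varphi\rangle=\int_{\mathcal I}f\varphi-\int(1+|\nabla'\gamma|^2)\,(\varphi\,\partial_du)(t,x',\gamma)\,dt\,dx'.$$
The same formula holds for $H\hat u$, with $\hat u$ in place of $u$. Subtract the two formulas and use (3.2) with $\varphi=\varphi_1(t,x')\varphi_2(x_d)/\lambda(x)$, where $\varphi_2=1$ near the range of $\gamma$. This gives (4.6), with $\partial_t\gamma$ understood as a distribution.

*Step 5: Bootstrap.* We use the boundary Harnack method of [12, 18]. Suppose that $\gamma$ is of class $C_p^\ell$, and that $w$ is of class $C_p^\ell$ in $\mathcal I$ up to $\Gamma$, where $\ell=n+\alpha$ and $n\ge1$. This is true for $n=1$. Lemma A.3(i), applied forward and backward in time, gives $u,\hat u\in C_p^\ell$ up to $\Gamma$.

The derivatives $\partial_iw$ vanish on $\Gamma$ and solve $H\partial_iw=\partial_i(u-\lambda)\in C_p^{\ell-1}$. By Lemma A.3(i), $\nabla w\in C_p^\ell$. Since also $\partial_tw=\frac12(u-\hat u)\in C_p^\ell$, we get $w\in C_p^{\ell+1}$.

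By (4.9) and Lemma A.3(ii), $\partial_iw/\partial_dw\in C_p^\ell$ up to $\Gamma$. Differentiating $\partial_dw(t,x',\gamma)=0$ shows that this quotient equals $-\partial_i\gamma$ on $\Gamma$ for $i<d$. Thus $\nabla'\gamma\in C_p^\ell$. By (4.6), $\partial_t\gamma\in C_p^{\ell-1}$. Hence $\gamma\in C_p^{\ell+1}$. All these steps apply at every point of $\Gamma$ in the box, so induction on $n$ completes the proof. $\square$

We can now prove the main result.

**Theorem 4.7** (Structure of the optimal free boundary). *Let Assumption 2.1 hold, and let $\bar u$ be a local solution of (Q). In $G=(0,T)\times\{\Delta\psi<0\}$, the following is true.*

(i) *The contact set has locally finite perimeter, and $\Gamma$ has locally finite $\mathcal P^{d+1}$-measure.*

(ii) *Every $z_0\in\Gamma$ with $\theta^+(z_0)>0$ and $\theta^-(z_0)>0$ is regular. Near regular points, the free boundary moves according to (4.6).*

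(iii) *The set $\Gamma_{\rm sing}$ of points of $\Gamma$ that are neither regular nor touching points has parabolic Hausdorff dimension at most $d$.*

(iv) *The touching points are covered by countably many graphs that express one spatial coordinate as a function of $t$ and the other coordinates, Lipschitz with respect to $|\cdot|_p$.*

(v) *For almost every $t$, the measure-theoretic boundary of $\{\bar y(t,\cdot)=\psi\}$ in $\{\Delta\psi<0\}$ is a $C^\infty$-hypersurface outside a set of Hausdorff dimension at most $d-2$. This set is empty if $d=1$.*

*Proof.* Part (i) is Lemma 4.3. Part (ii) follows from Lemma 4.4 and Proposition 4.6.

For (iii), let $\Sigma$ be the set of all $z_0\in\Gamma$ at which $r^{-d-1}\sigma(Z_r(z_0))$ is not integrable near $r=0$. For each $s>d$, the points of $\Sigma$ satisfy $\limsup_{r\to0}r^{-s}\sigma(Z_r(z_0))=\infty$. Since $\sigma$ is a Radon measure, Vitali's covering lemma gives $\mathcal P^s(\Sigma)=0$. It remains to show that every $z_0\in\Gamma\setminus\Sigma$ is regular or a touching point.

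*Step 1: The controls have two-sided limits.* Put
$$\operatorname{osc}(r):=\min_{a\in\mathbb R}\|u_r-a\|_{L^1(Z_1)}+\min_{a\in\mathbb R}\|\hat u_r-a\|_{L^1(Z_1)} .$$
In $Z_1$, write $u_r$ as the sum of the backward heat potential of the measure $H^*u_r$, restricted to $Z_1$, and a solution of $H^*v=0$. The potential has $L^1(Z_1)$-norm at most $C(r^2+r^{-d}\sigma(Z_r(z_0)))$. The second part obeys interior derivative estimates. Treating $\hat u_r$ in the same way, we find a fixed $\tau\in(0,1)$ with
$$\operatorname{osc}(\tau r)\le\tfrac12\operatorname{osc}(r)+C\big(r^2+r^{-d}\sigma(Z_r(z_0))\big).$$
Since $\operatorname{osc}$ is bounded and $z_0\notin\Sigma$, the function $\operatorname{osc}(r)/r$ is integrable near zero. As $\operatorname{osc}(r')\le C\operatorname{osc}(r)$ for $r/2\le r'\le r$, we also have $\operatorname{osc}(r)\to0$. Together with Lemma 4.4, this shows that $u_r\to u(z_0+)$ and $\hat u_r\to\hat u(z_0-)$ in $L^1_{\rm loc}(\mathbb R^{d+1})$.

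If $\theta^+(z_0)>0$ or $\theta^-(z_0)>0$, both constants vanish. Then $z_0$ is regular by Lemma 4.4 and Proposition 4.6.

Otherwise, $\mathbf 1_{\mathcal A_r}\to0$ in $L^1_{\rm loc}$. By (2.3), each blow-up $w_0$ has a constant time derivative, which is zero because $w_0\ge0=w_0(0)$. Moreover,
$$\Delta w_0=g_0:=\lambda(x_0)-\tfrac12\big(u(z_0+)+\hat u(z_0-)\big).$$
By Liouville's theorem and Lemma 4.2, $w_0=\frac12x\cdot Mx$ with $M\ge0$ and $\operatorname{tr}M=g_0>0$.

*Step 2: Uniqueness of $M$.* We follow the projection of $w_r$ onto harmonic quadratic polynomials, in the spirit of [2] and [24]. Let $Y(x):=x\otimes x-|x|^2I/d$. Choose $0\le\zeta\in C_c^\infty(-1,1)$ and a smooth nonincreasing function $k$ that is constant near $0$ and zero on $[\frac14,\infty)$. Below, $k$ and its derivatives are evaluated at $|x|^2/2$, and we normalize $\int\zeta(t)k\,dz=1$. Define
$$m(r):=\int\zeta k\Big(\nabla^2w_r-\frac{\Delta w_r}dI\Big)dz=\int\zeta k''\,Y\,w_r\,dz .$$
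We have $r\partial_rw_r=x\cdot\nabla w_r-2w_r+2t\partial_tw_r$ and $\Delta(k'Y)=((d+4)k''+|x|^2k''')Y$. Integration by parts therefore gives
$$r\,m'(r)=\int\zeta\,Y\big(-k'\Delta w_r+2tk''\partial_tw_r\big)dz .$$
Insert (2.3). Since $Y$ has mean zero on spheres, constants do not contribute, and
$$r\,m'(r)=-\lambda(x_0)\int_{\mathcal A_r}\zeta|k'|\,Y\,dz+O(\operatorname{osc}(r)+r).\tag{4.10}$$

For small $r$, we have $m(r):Y(x)=x\cdot m(r)x\le-c$ on $\mathcal A_r\cap\operatorname{supp}(\zeta k')$. Indeed, along a blow-up sequence, $m(r)\to M-g_0I/d$, while points of this set accumulate only at $x\ne0$ with $Mx=0$. With $b(r):=\int_{\mathcal A_r}\zeta|k'|\,dz$, we deduce from (4.10) that
$$r\,\frac{d}{dr}|m(r)|^2\ge c\,b(r)-C(\operatorname{osc}(r)+r).$$
Since $m$ is bounded, $b(r)/r$ is integrable near zero. By (4.10), so is $|m'(r)|$. Hence $m(r)$ converges as $r\to0$, and $M=m(0+)+g_0I/d$ is unique. This proves (iii).

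For (iv), let $z_0$ be a touching point, and choose $i$ with $M_{ii}>0$. Denote by $\Pi_i$ the projection that omits $x_i$. Since $w_0>0$ on the $x_i$-axis away from the origin, there is $n\in\mathbb N$ such that
$$|x_i-x_{0,i}|\le n\,|\Pi_i(z-z_0)|_p\quad\text{for all }z\in\mathcal A\cap Z_{1/n}(z_0).$$
Group the touching points by $(i,n)$, and split each group into countably many sets of diameter less than $1/n$. Each of these sets lies on a graph of the required type.

For (v), note that, at a touching point, the slice of $\mathcal A$ has density zero in $\mathbb R^d$. Further, if $s\ge2$ and $\mathcal P^s(\Gamma_{\rm sing})=0$, then almost every time slice of $\Gamma_{\rm sing}$ has vanishing $(s-2)$-dimensional Hausdorff measure. This follows by integrating a covering by cylinders with respect to $t$. Now (v) is a consequence of (iii). $\square$

The bound in (iii) cannot be improved on the basis of Proposition 3.1. For the minimizer $w=t^+$ in Remark 3.3, $\Gamma_{\rm sing}=\{t=0\}$ has parabolic dimension $d$.

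## 5. APPLICATION TO JUMPS OF THE CONTROL AND QUADRATIC GROWTH

**Theorem 5.1** (Jump at take-off). *Let $z_0\in\Gamma$ be a take-off point of a local solution $\bar u$ of (Q). Then*
$$0<\bar u(z_0+)\le2\lambda(x_0),$$
*and no representative of $\bar u$ is continuous at $z_0$. Every $z_0\in\Gamma$ with $\theta^-(z_0)=1$ is a take-off point, and at such a point*
$$\bar u(z_0+)=2\lambda(x_0).$$

*Proof.* Put $a:=u(z_0+)$. By Lemma 4.4, $\hat u$ is continuous at $z_0$ with value zero. Since $\theta^+(z_0)=0$, it follows from (2.3) that every blow-up satisfies $\partial_tw_0=a/2$ and $\Delta w_0=\lambda(x_0)-a/2$ for $t>0$. By Liouville's theorem and $w_0\ge0=w_0(0)$,
$$w_0=\tfrac a2\,t+\tfrac12x\cdot Mx\quad\text{for }t\ge0,\qquad a\ge0,\quad M\ge0,\quad\operatorname{tr}M=\lambda(x_0)-\tfrac a2 .$$
Thus $0\le a\le2\lambda(x_0)$.

If $a=0$, then $u$ is continuous at $z_0$ by Lemma 4.4, and $z_0$ is regular by Proposition 4.6. This is impossible, since $\theta^\pm=\frac12$ at regular points. Hence $a>0$. As $u$ vanishes on a set of positive upper density at $z_0$, no representative is continuous there.

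Now let $\theta^-(z_0)=1$. Then $z_0$ is not regular, so $\theta^+(z_0)=0$ by Theorem 4.7(ii). Some blow-up vanishes in $Z_1^-$. For this blow-up, $M=0$, and therefore $a=2\lambda(x_0)$. $\square$

We say that *quadratic growth* holds at $\bar u$ if there is $c>0$ such that
$$J(u)\ge J(\bar u)+c\,\|u-\bar u\|^2_{L^2(\Omega_T)}\quad\text{for all }u\text{ in an }L^2(\Omega_T)\text{-neighborhood of }\bar u.\tag{5.1}$$

**Corollary 5.2** (Failure of quadratic growth). *Let $d\le2$, and suppose that the local solution $\bar u$ has a take-off point $z_0\in\Gamma$. Then $\partial_t\bar u$ is not square integrable in any neighborhood of $z_0$, and (5.1) does not hold.*

*Proof.* Suppose that $\partial_tu$ is square integrable near $z_0$. Since $d\le2$,
$$\int_{Z_1}|\partial_tu_r|^2=r^{2-d}\int_{Z_r(z_0)}|\partial_tu|^2\to0 .$$
The convergence $u_r\to u(z_0+)>0$ in $L^1(Z_1^+)$ then extends to $L^1(Z_1^-)$. This contradicts $\theta^-(z_0)>0$.

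It remains to show that (5.1) implies $u\in H^1_{\rm loc}(0,T;L^2(\Omega))$. Let $\zeta\in C_c^\infty(0,T)$ and $\tau_s(t):=t+s\zeta(t)$, with $|s|$ small. The control
$$u^s:=U(w\circ\tau_s)=u\circ\tau_s+s\,\zeta'\,(\partial_tw)\circ\tau_s$$
has the state $\bar y\circ\tau_s$, and $u^s\to u$ in $L^2(\Omega_T)$ as $s\to0$. After the substitution $t'=\tau_s(t)$, the parameter $s$ enters $J(u^s)$ only through smooth functions. Hence $s\mapsto J(u^s)$ is smooth. It has a local minimum at $s=0$, so $J(u^s)-J(u)\le Cs^2$.

By (5.1), $\|u\circ\tau_s-u\|_{L^2(\Omega_T)}\le C|s|$. Choosing $\zeta=1$ on a given compact interval bounds the difference quotients of $u$ in time on that interval. $\square$

Take-off points do occur, even in a problem that time reversal solves explicitly.

**Example 5.3** (A unique global solution with a jump). Let $\Omega=B_3$, $T=1$, $\kappa=0$ and $y_0=\psi=(9-|x|^2)/(2d)$, so that $\lambda=1$. Choose $w_T\in C_c^\infty(B_1)$ with $0\le w_T\le\frac12$ and $w_T\not\equiv0$. Set
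$$y_T:=\psi+w_T-2\Delta w_T+2,\qquad\phi:=\tfrac12\|\cdot-y_T\|^2_{L^2(\Omega)} .$$
Let $u$ be a control with state $v+\psi$. By Lemma 2.2 and $v(0)=0$,
$$J(u)\ge\tfrac12\|\hat U(v)\|^2_{L^2(\Omega_T)}+F(v(T)),\qquad F(b):=\int_\Omega|\nabla b|^2+2b+\tfrac12(b+\psi-y_T)^2\,dx,\tag{5.2}$$
with equality if and only if $u=U(v)$. The function $F$ is strictly convex on $H_0^1(\Omega)$, and its minimizer is $w_T$.

Let $\check w$ solve (2.1) with zero control, zero boundary values and $\check w(0)=w_T$. The functions $(\frac12-t)^+$ and $\frac12((2-x\cdot e)^+)^2$, $|e|=1$, are supersolutions. By comparison, $\check w$ vanishes for $t\ge\frac12$ and for $|x|\ge2$.

The function $w(t):=\check w(1-t)$ therefore satisfies $w(0)=0$, $w(T)=w_T$ and $\hat U(w)=0$. By uniqueness for the obstacle problem, the last two properties determine $w$. In view of (5.2), the control $\bar u=U(w)=2\partial_tw$ is the unique global solution of (Q).

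Put $t_*:=\inf\{t\mid w(t)\not\equiv0\}\in[\frac12,1)$. By compactness, there is a point $(t_*,x_*)\in\Gamma$ with $|x_*|\le2$, and $\theta^-(t_*,x_*)=1$. By Theorem 5.1, $\bar u$ jumps from $0$ to $2$ at this point. For $d\le2$, quadratic growth fails at $\bar u$.

**Remark 5.4.**

- All results are interior in space and time. Sections 4 and 5 make no statement about the free boundary where $\Delta\psi\ge0$, and thus none about that of the state-constrained problem in [10].
- We do not claim that the set of touching points is smooth. Every solution of the uncontrolled obstacle problem minimizes $E_Z$ for $\kappa=0$ and $\lambda>0$, so the singular points of the classical theory are among those that our arguments have to allow.
- The proof of Proposition 3.1 uses the symmetry of $\Delta$, the quadratic control cost and the absence of control constraints. We do not know a substitute for $\hat u$ without these assumptions. We also leave open whether (5.1) is compatible with take-off points for $d\ge3$.

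## APPENDIX A. KNOWN RESULTS ON HEAT EQUATIONS AND OBSTACLE PROBLEMS

The first lemma collects the local maximum principle, the energy estimate and the weak Harnack inequality, see [20, Chap. VI]. They extend to distributional inequalities by mollification. Reflection in time gives the versions for $H^*$.

**Lemma A.1** (Sub- and supersolutions).

(i) *If $0\le v\in L^1(Z_1)$ satisfies $Hv\le b$ with a constant $b\ge0$, then*
$$\|v\|_{L^\infty(Z_{1/2})}+\|\nabla v\|_{L^2(Z_{1/2})}\le C(\|v\|_{L^1(Z_1)}+b).$$

(ii) *Let $0<\delta<R$, and let $S\subset Z_R\cap\{t<-\delta^2\}$ be compact. If $0\le v\in L^\infty(Z_R)$ satisfies $Hv\ge0$, then $\int_Sv\le C(d,R,\delta,S)\operatorname*{ess\,inf}_{Z_\delta}v$.*

The next lemma is Caffarelli's theorem, see [6] and [26]. Part (i) follows from the convexity of global solutions. Part (ii) is the $C^{1,\alpha}$-estimate for flat free boundaries, combined with Schauder estimates for $\nabla v$.

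**Lemma A.2** (Elliptic obstacle problem). *Let $v\ge0$ solve $\Delta v=\mathbf 1_{\{v>0\}}$.*

(i) *Suppose that $v$ is defined on $\mathbb R^d$ and has a bounded Hessian, that $0\in\partial\{v>0\}$, and that $\{v=0\}$ has positive measure. Then $\rho^{-2}v(\rho\,\cdot)\to h_e$ locally uniformly as $\rho\to0$, for some unit vector $e$.*

(ii) *There are $\varepsilon_0,\alpha_0\in(0,1)$ and $C_0$, depending only on $d$, with the following property. If $v$ is defined in $B_1$ and $|v-h_e|\le\varepsilon_0$ there, then $\partial\{v>0\}\cap B_{1/2}$ is a $C^1$-hypersurface. For each of its points $\xi$, with unit normal $e_1$ pointing into $\{v>0\}$,*
$$|v(x)-h_{e_1}(x-\xi)|\le C_0|x-\xi|^{2+\alpha_0}\quad\text{for all }x\in B_1 .$$

The last lemma contains the boundary Schauder estimate, see [20] and [18], and the higher order boundary Harnack inequality of Kukuljan [18].

**Lemma A.3** (Linear equations in moving domains). *Let $\ell>1$ be noninteger, and let $D=\{x_d>\gamma(t,x')\}\cap Z_1$ with $\gamma\in C_p^\ell$. For $i=1,2$, let $v_i$ be bounded, solve $Hv_i=f_i$ in $D$, and vanish continuously on the graph of $\gamma$. The following holds locally in $Z_1$, up to the graph.*

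(i) *If $\ell<2$ and $f_1$ is bounded, or if $\ell>2$ and $f_1\in C_p^{\ell-2}$, then $v_1\in C_p^\ell$.*

(ii) *If $f_1,f_2\in C_p^{\ell-1}$ and $v_2\ge c\,(x_d-\gamma)$ with $c>0$, then $v_1/v_2\in C_p^\ell$.*
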